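\documentclass[journal,11pt,onecolumn]{IEEEtran}

\usepackage{times,bm,cite}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\vx}{{\bm x}}
\newcommand{\vw}{{\bm w}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\var}{\mathrm{var}}

\begin{document}

\title{An Elementary Proof of the Near-Parametric Rate of \\ Variation-Constrained Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Ding proved that least squares over variation-constrained deep neural networks with a smooth activation has mean squared error $O(n^{-1+2\delta})$ for every $\delta>0$, however wide the networks are. Their argument combines bounds on the high-order derivatives of a network, the metric entropy of smooth functions, and Bernstein's inequality on a net. We give a short, self-contained proof that uses none of these. Once the activation is replaced by a polynomial, the excess loss of every network lies in one linear space of small dimension, and the Cauchy--Schwarz inequality in that space gives the risk bound. The proof recovers the whole theorem, including its dependence on the variation, and needs only two moments of the noise. For the logistic activation, it replaces the factor $n^{2\delta}$ by a power of $\log n$.
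\end{abstract}

\section{Introduction} \label{sec_intro}

Consider independent and identically distributed (IID) data $(\vx_1,y_1),\ldots,(\vx_n,y_n)$ from the regression model
$$
y_i=f_*(\vx_i)+\varepsilon_i ,
$$
with inputs in a cube of $\mathbb{R}^d$. We fit an $L$-layer network $\hat f_n$ by least squares. The widths are unrestricted, but the weights entering each neuron must have $\ell_1$ norm at most $V$. Li and Ding~\cite[Theorem III.1]{LiDing} showed that if the activation is smooth and $f_*$ is itself such a network, then for every $\delta>0$,
\begin{equation}
\E|\hat f_n(\vx)-f_*(\vx)|^2=O\bigl(V^{2+\delta+(L-1)d}\,n^{-1+2\delta}\bigr), \label{eq_LD}
\end{equation}
where $\vx$ is a new input. This paper is about the following question.

\textit{How little machinery does it take to prove this rate?}

\subsection{Background on polynomial approximation of neural networks}

Replacing the activation by a polynomial is a known device in computational learning theory. Chebyshev approximation of the sigmoid was applied to a single neuron in~\cite{SSS}. It was extended to deep sigmoid networks with $\ell_1$-bounded weights by Livni, Shalev-Shwartz, and Shamir~\cite[Theorem 4]{LSS}. The propagation of the approximation error through the layers was analyzed for Lipschitz activations in~\cite[Theorem 4.3]{GKKT}, and a related kernel method was developed in~\cite{ZLJ}. Those works seek efficient algorithms whose output need not belong to the network class. More recently, polynomials were used in~\cite{Attali} to study the approximation limits of shallow analytic networks. Our Lemma~\ref{lem_poly} is the construction of~\cite{LSS,GKKT}, carried out for an activation that need not be analytic.

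\subsection{Related results on nonparametric regression}

The only proof of (\ref{eq_LD}) that we know of is the one in~\cite{LiDing}. It places the networks in a ball of smooth functions, quotes the entropy of that ball from~\cite{vdV}, and applies Bernstein's inequality on a net. General rate theorems for least squares under entropy conditions are also available, even for heavy-tailed noise~\cite{HW,KP}. Appealing to one of them would still require an entropy estimate, and would move the probabilistic work into the maximal inequalities behind that theorem.

On a finite-dimensional linear space, the empirical process can instead be bounded by an orthonormal expansion and the Cauchy--Schwarz inequality. This calculation, which is our Lemma~\ref{lem_CS}, is classical. It appears, for instance, in Koltchinskii~\cite[Section 2.5, Example 1]{Kol}, where it is turned into risk bounds through localization and Talagrand's concentration inequality.

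\subsection{Main contributions}

Our contribution is to show that these two known devices suffice to prove (\ref{eq_LD}), with no empirical process theory between them. The link is the following. If the error $f-f_*$ is a polynomial $q(\vx)$, then the \textit{entire excess loss} $q(\vx)^2-2\varepsilon q(\vx)$ is a polynomial in $(\vx,\varepsilon)$. We apply the Cauchy--Schwarz inequality to this polynomial rather than to $q$. One random variable then controls both the quadratic term and the noise term, for all networks and all sizes of the error. Its second moment is a sum of variances of sample means.

Section~\ref{sec_form} sets up the problem. Section~\ref{sec_main} proves the theorem from two lemmas, whose proofs are in the Appendix. Section~\ref{sec_logistic} gives a sharper bound for the logistic activation, and Section~\ref{sec_conc} closes the paper.

\section{Problem Formulation} \label{sec_form}

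\subsection{Notation}

The inputs lie in $\X=[-M,M]^d$. For a function $h$ of $(\vx,\varepsilon)$, let $Ph$ be its integral under the law of $(\vx_1,\varepsilon_1)$, and put
$$
P_nh=\frac1n\sum_{i=1}^n h(\vx_i,\varepsilon_i),\qquad \|h\|=(Ph^2)^{1/2}.
$$
If $h$ depends on the training data, then $Ph$ and $\|h\|$ are computed with those data held fixed, whereas $\E$ averages over all randomness. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on $d$, $L$, $M$, $\delta$, and the activation $\sigma$.

\subsection{Data generating process}

The pairs $(\vx_i,\varepsilon_i)$ are IID, and the distribution of $\vx_i$ on $\X$ is arbitrary.

\begin{assumption} \label{ass_data}
Almost surely, $\E(\varepsilon_i\mid\vx_i)=0$ and $\E(\varepsilon_i^2\mid\vx_i)\le\tau^2$.
\end{assumption}

In~\cite{LiDing}, the noise is further required to be independent of the input and to satisfy $\E\max_i|\varepsilon_i|=O(\tau\log n)$. The zero mean is implicit there: it identifies $f_*$ as the regression function, and it is used to compute the mean of the excess loss.

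\subsection{Activation function}

\begin{assumption} \label{ass_act}
The function $\sigma:\mathbb{R}\to\mathbb{R}$ is infinitely differentiable, and each of $\sigma,\sigma',\sigma'',\ldots$ is bounded.
\end{assumption}

This is the assumption of~\cite{LiDing} without the conditions on the limits of $\sigma$ at $\pm\infty$.

\subsection{Variation-constrained networks}

Layer $0$ of a network consists of the coordinates of $\vx$. For $1\le l\le L$, each neuron of layer $l$ forms a linear combination $u$ of the outputs of layer $l-1$, with its own weight vector $\vw$. We call $u$ a \textit{pre-activation} of layer $l$. If $l<L$, the neuron outputs $\sigma(u)$. Layer $L$ has a single neuron, whose pre-activation is the value $f(\vx)$ of the network. As in~\cite{LiDing}, a bias is treated as a weight on an extra unit with constant output $\sigma(0)$.

Let $\F_L(V)$ be the set of such functions $f$, with any finite widths, for which $\|\vw\|_1\le V$ at every neuron. The variation of $f_*$ is $V(f_*)=1+\inf\{v:f_*\in\F_L(v)\}$. Thus $V\ge V(f_*)$ ensures that $f_*\in\F_L(V)$.

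\subsection{Training and evaluation}

We let $\hat f_n$ be any measurable estimator with values in $\F_L(V)$ such that
\begin{equation}
\sum_{i=1}^n(\hat f_n(\vx_i)-y_i)^2\le\sum_{i=1}^n(f_*(\vx_i)-y_i)^2 . \label{eq_erm}
\end{equation}
When $f_*\in\F_L(V)$, every least squares estimator over $\F_L(V)$ has this property. The mean squared error at an independent input $\vx$ is $\E|\hat f_n(\vx)-f_*(\vx)|^2=\E\|\hat f_n-f_*\|^2$.

\section{Main Result} \label{sec_main}

\begin{theorem} \label{thm_main}
Let Assumptions~\ref{ass_data} and~\ref{ass_act} hold, let $\delta>0$, and let $V\ge\max\{V(f_*),1\}$. Then for all $n\ge1$,
$$
\E|\hat f_n(\vx)-f_*(\vx)|^2\lesssim (V^2+\tau^2)\,V^{\delta+(L-1)d}\,n^{-1+\delta}.
$$
\end{theorem}

\begin{remark}[Strength of the statement]
Since $V^2+\tau^2\le(1+\tau^2)V^2$, the theorem implies (\ref{eq_LD}), in which $\tau$ is treated as a constant. The power of $V$ is the same, the constant does not depend on the widths or on the input distribution, and the hypotheses are weaker.
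\end{remark}

\begin{remark}[What the proof leaves out]
The argument of~\cite{LiDing} bounds the mixed partial derivatives of every neuron up to order $d/\delta$ by a double induction, and then invokes the entropy theorem for smooth functions of $d$ variables. It passes to a net, applies Bernstein's inequality and a union bound, controls the largest noise term, and accounts for an exceptional event. None of these steps occurs below. The only function we differentiate has one variable and involves no weights. The only probabilistic input is that an average of $n$ IID terms has $1/n$ times the variance of one term.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Put $B=\max\{1,M,\sup|\sigma|,\sup|\sigma'|\}$ and $R=2BV$. We use two facts.
\begin{itemize}
\item Every network is close to a polynomial of low degree.
\begin{lemma}[See Appendix~\ref{app_poly}] \label{lem_poly}
There is an integer $m\ge1$ with $m^d\lesssim V^{(L-1)d}(Vn)^\delta$ such that, for each $f\in\F_L(V)$, some polynomial $\tilde f$ of degree at most $m$ satisfies
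\begin{equation}
|f|\le R,\qquad |\tilde f|\le R,\qquad |f-\tilde f|\le 1/n\qquad\text{on }\X. \label{eq_approx}
\end{equation}
\end{lemma}
\item On a linear space of low dimension, all sample means are accurate at once.
\begin{lemma}[See Appendix~\ref{app_CS}] \label{lem_CS}
Let $\mathcal{S}$ be the span of $D$ fixed square-integrable functions of $(\vx,\varepsilon)$. There is a random variable $Z\ge0$ with $\E Z^2\le D/n$ such that, almost surely,
$$
|Ph-P_nh|\le Z\,\|h\|\qquad\text{for all }h\in\mathcal{S}.
$$
\end{lemma}
\end{itemize}

Let $g=\hat f_n-f_*$. Lemma~\ref{lem_poly}, applied to $\hat f_n$ and to $f_*$, gives a polynomial $q$ of degree at most $m$ with $|g|,|q|\le2R$ and $|g-q|\le2/n$ on $\X$. Define
$$
h(\vx,\varepsilon)=q(\vx)^2-2\varepsilon q(\vx).
$$
Whatever the data are, $h$ lies in the span $\mathcal{S}$ of the $D=2(2m+1)^d$ monomials that have degree at most $2m$ in each coordinate of $\vx$ and at most one in $\varepsilon$. These monomials are square-integrable, so Lemma~\ref{lem_CS} applies to $\mathcal{S}$. By Assumption~\ref{ass_data},
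\begin{equation}
Ph=\|q\|^2,\qquad \|h\|^2=Pq^4+4P(\varepsilon^2q^2)\le4(R^2+\tau^2)\|q\|^2. \label{eq_moments}
\end{equation}
Condition (\ref{eq_erm}) says that $P_n(g^2-2\varepsilon g)\le0$. Since $h=(g^2-2\varepsilon g)+(q-g)(q+g-2\varepsilon)$, it follows that
\begin{equation}
P_nh\le\Delta:=\frac{8R+4P_n|\varepsilon|}{n}. \label{eq_basic}
\end{equation}
Now Lemma~\ref{lem_CS}, (\ref{eq_moments}), and (\ref{eq_basic}) give, almost surely,
$$
\|q\|^2=Ph\le Z\|h\|+\Delta\le 2\sqrt{R^2+\tau^2}\,Z\,\|q\|+\Delta\le\tfrac12\|q\|^2+2(R^2+\tau^2)Z^2+\Delta .
$$
Hence
$$
\|g\|^2\le2\|q\|^2+8/n^2\le8(R^2+\tau^2)Z^2+4\Delta+8/n^2 .
$$
We take expectations of the two outer expressions, neither of which involves the choice of $q$. Using $\E Z^2\le D/n$, $\E P_n|\varepsilon|\le\tau$, and $R=2BV\ge1$, we get
\begin{equation}
\E\|\hat f_n-f_*\|^2\le\frac{8(R^2+\tau^2)D+32R+16\tau+8}{n}\lesssim\frac{(V^2+\tau^2)\,m^d}{n}. \label{eq_final}
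\end{equation}
The bound on $m^d$ in Lemma~\ref{lem_poly} finishes the proof.
\end{proof}

\section{Result under the Logistic Activation and Improvement of the Dependence on $n$} \label{sec_logistic}

Inequality (\ref{eq_final}) is valid for any degree $m\ge1$ at which (\ref{eq_approx}) can be achieved. A better polynomial approximation of $\sigma$ therefore gives a better rate, with no further statistical work.

\begin{theorem} \label{thm_logistic}
Let $\sigma(z)=1/(1+e^{-z})$, let Assumption~\ref{ass_data} hold, and let $V\ge\max\{V(f_*),1\}$. Then for all $n\ge1$, with a constant depending only on $d$, $L$, and $M$,
$$
\E|\hat f_n(\vx)-f_*(\vx)|^2\lesssim\frac{(V^2+\tau^2)\,\{V\log(2nV)\}^{(L-1)d}}{n}.
$$
\end{theorem}

\begin{proof}
See Appendix~\ref{app_logistic}.
\end{proof}

\begin{remark}[Why the width plays no role]
Adding neurons to a layer only adds terms to a linear combination. This does not raise the degree of a polynomial, and under the $\ell_1$ constraint it does not raise the bound on the approximation error either. For fixed $V$, the bound (\ref{eq_final}) for logistic networks is thus that of a model with $O((\log n)^{(L-1)d})$ parameters.
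\end{remark}

\section{Conclusion} \label{sec_conc}

The near-parametric rate of variation-constrained networks follows from one polynomial approximation on an interval and one application of the Cauchy--Schwarz inequality. Two questions are not answered by this argument. The first is whether the exponent $(L-1)d$ can be lowered, since we count all polynomials of a given degree and not only those that come from networks. The second is whether an equally short argument gives fast rates for the absolute loss, which does not map polynomials to polynomials.

\appendices

\section{Proof of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem_poly}} \label{app_poly}

Set $\eta=1/(nR^{L-1})\le1$ and $k=\lceil L^2d/\delta\rceil$.

\textit{Step 1: the activation.} We truncate the Chebyshev series of $\sigma$ in the usual way (cf.~\cite[Chapter 7]{Tref}). The function $\psi(\theta)=\sigma(R\cos\theta)$ is smooth, even, and $2\pi$-periodic, so it is the sum of its Fourier series $\sum_{j\ge0}a_j\cos j\theta$. Each differentiation of $\psi$ produces at most one factor of $R\ge 1$, so Assumption~\ref{ass_act} gives $|\psi^{(k+1)}|\lesssim R^{k+1}$. Integrating by parts $k+1$ times, we obtain
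$$
|a_j|=\Bigl|\frac1\pi\int_{-\pi}^{\pi}\psi(\theta)\cos j\theta\,d\theta\Bigr|\le C(R/j)^{k+1}\qquad(j\ge1),
$$
where $C\ge1$ depends only on $\sigma$ and $k$. Since $\cos j\theta$ is a polynomial of degree $j$ in $\cos\theta$, we have $\sum_{j\le N}a_j\cos j\theta=p(R\cos\theta)$ for a polynomial $p$ of degree at most $N$. With $N=\lceil R\,(CR^Ln)^{1/k}\rceil$,
\begin{equation}
\sup_{|z|\le R}|\sigma(z)-p(z)|\le\sum_{j>N}|a_j|\le CR^{k+1}N^{-k}\le\eta. \label{eq_cheb}
\end{equation}

\textit{Step 2: the network.} Take a network in $\F_L(V)$. Keep its weights and constant units, and replace the activation $\sigma$ by $p$. Let $u$ be a pre-activation of layer $l$, and let $\tilde u$ be its counterpart in the new network. We claim that $\tilde u$ is a polynomial of degree at most $N^{l-1}$ and that, on $\X$,
$$
|u|\le R,\qquad|\tilde u|\le R,\qquad|u-\tilde u|\le R^{l-1}\eta .
$$
For $l=1$, the function $u=\tilde u$ is affine and bounded by $BV$. If the claim holds for layer $l<L$, then $p(\tilde u)$ has degree at most $N^l$, and (\ref{eq_cheb}) gives
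$$
|\sigma(u)|\le B,\qquad|p(\tilde u)|\le B+\eta\le2B,\qquad|\sigma(u)-p(\tilde u)|\le B|u-\tilde u|+\eta\le2BR^{l-1}\eta .
$$
A constant unit obeys the same three bounds. Taking a linear combination with $\|\vw\|_1\le V$ does not raise the degree, and it multiplies each bound by at most $V$. As $2BV=R$, the claim holds for layer $l+1$.

For $l=L$, the claim is (\ref{eq_approx}) with $m=N^{L-1}$. Finally, $N\lesssim V(Vn)^{L/k}$ and $L(L-1)d/k\le\delta$, so $m^d\lesssim V^{(L-1)d}(Vn)^\delta$. \qed

\subsection{Proof of Lemma~\ref{lem_CS}} \label{app_CS}

Choose $\phi_1,\ldots,\phi_r\in\mathcal{S}$, with $r\le D$, that form an orthonormal basis of $\mathcal{S}$ viewed as a subspace of $L^2(P)$. Define $Z\ge0$ by
$$
Z^2=\sum_{j=1}^r(P\phi_j-P_n\phi_j)^2,\qquad\text{so that}\qquad\E Z^2=\sum_{j=1}^r\frac{\var(\phi_j)}{n}\le\frac Dn .
$$
Almost surely, the expansion $h=\sum_jc_j\phi_j$ with $c_j=P(h\phi_j)$ is valid at all $n$ sample points for each of the $D$ spanning functions, and hence for all $h\in\mathcal{S}$ by linearity. Since $\sum_jc_j^2=\|h\|^2$, the Cauchy--Schwarz inequality gives $|Ph-P_nh|=|\sum_jc_j(P\phi_j-P_n\phi_j)|\le Z\|h\|$. \qed

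\section{Proof of Theorem~\ref{thm_logistic}} \label{app_logistic}

Only Step 1 of Appendix~\ref{app_poly} changes. We use the classical coefficient bound for analytic functions (cf.~\cite[Chapter 8]{Tref}, and~\cite{SSS} for the sigmoid). On the strip $|\mathrm{Im}\,z|\le\pi/2$ we have $\mathrm{Re}\,e^{-z}\ge0$, so $\sigma$ is holomorphic there and $|\sigma|\le1$. If $|\mathrm{Im}\,\theta|\le1/R$, then
$$
|\mathrm{Im}(R\cos\theta)|\le R\sinh(1/R)\le\sinh1<\pi/2 .
$$
Thus $\psi$ is holomorphic and bounded by one on $|\mathrm{Im}\,\theta|\le1/R$. By periodicity, the path of integration in $a_j=\pi^{-1}\int_{-\pi}^{\pi}\psi(\theta)e^{\mathrm{i}j\theta}d\theta$ can be moved to $\mathrm{Im}\,\theta=1/R$, which gives $|a_j|\le2e^{-j/R}$ for $j\ge1$. Therefore
$$
\sum_{j>N}|a_j|\le2Re^{-N/R}\le\eta\qquad\text{for}\qquad N=\lceil R\log(2nR^L)\rceil\lesssim V\log(2nV).
$$
Step 2 now yields (\ref{eq_approx}) with $m=N^{L-1}$, and the theorem follows from (\ref{eq_final}). \qed

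\end{document}
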